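\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\rP}{\rho_{\mathrm{3PM}}}
\newcommand{\rC}{\rho_{\mathrm{Cim}}}

\title{The Exact Rate of the Parallel Polyhedral Projection Method and Its Gain over Cimmino's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask how much is gained by the polyhedral step of the Parallel Polyhedral Projection Method (3PM) of Barros, Guigues and Behling. For every finite family of intersecting affine subspaces, we determine the exact worst-case rate of 3PM and compare it with that of Cimmino's method under the best fixed weights and relaxation. For two subspaces, there is no gain. For any number of subspaces with independent normal spaces, the gain in condition number is at most $\pi^2/4$. This constant is optimal, and estimating the condition number of 3PM within any smaller factor is NP-hard. For $m$ subspaces described by a system with $r$ redundant equations, the largest gain has order $\min\{m,r+1\}^2$. For arbitrary closed convex sets satisfying an error bound with constant $\omega$, we also prove the asymptotic rate $(1-\omega^2)/(1+\omega^2)$ and show that it is sharp for every $\omega$.
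\end{abstract}

\section{Introduction}\label{sec1}

Given closed convex sets $U_1,\dots,U_m\subset\R^n$ with a common point, the convex feasibility problem is to
\begin{equation}\label{CFP}
\text{find a point of } U:=\bigcap_{i=1}^m U_i .
\end{equation}
Parallel methods project the current point $x$ onto every set and then combine the results. The method of Cimmino \cite{Cimmino} combines them with fixed coefficients:
\begin{equation}\label{cim}
C_\lambda(x):=x+\sum_{i=1}^m\lambda_i\big(P_{U_i}(x)-x\big),\qquad \lambda\in\R^m_+ .
\end{equation}
We leave $\sum_i\lambda_i$ free, so that relaxation is included. The \emph{Parallel Polyhedral Projection Method} (3PM) of Barros, Guigues and Behling \cite{BGB} combines them through a quadratic program. It iterates $x_{k+1}=T(x_k)$, where
\begin{equation}\label{3pm}
T(x):=P_{\Omega(x)}(x),\qquad
\Omega(x):=\bigcap_{i=1}^m\big\{z:\langle x-P_{U_i}(x),z-P_{U_i}(x)\rangle\le0\big\}.
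\end{equation}
Closely related uses of supporting half-spaces appear in the work of Pang \cite{Pang} and its references.

Under an error bound with constant $\omega$, the rate proved for 3PM in \cite{BGB} is $\sqrt{1-\omega^2/4}$, and the authors report a numerical advantage when there are more than two sets. For affine subspaces, Barros, Behling, Guigues and Santos \cite{PCRM} show that the related Parallelized Circumcentered-Reflection Method (P-CRM) has rate at most $\sqrt{1-\omega^2}$ and is at least as fast as weighted Cimmino iterations. They do not determine the size of the improvement. Exact rates are known for Cimmino's method \cite{RZ}, and for the circumcentered-reflection method on two subspaces when it starts in one of them \cite{BC}. We know of no exact rate for 3PM.

This suggests a question. \emph{How much can the quadratic program achieve that a good choice of fixed weights cannot?} We answer it for affine subspaces, that is, for consistent linear systems split into blocks. Define the worst-case rates
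\[
\rP:=\sup_{x\notin U}\frac{\dist(T(x),U)}{\dist(x,U)},\qquad
\rC:=\inf_{\lambda\ge0}\,\sup_{x\notin U}\frac{\dist(C_\lambda(x),U)}{\dist(x,U)} .
\]
We call $K=(1+\rho)/(1-\rho)$ the \emph{condition number} of a rate $\rho$. The number $1/\ln(1/\rho)$ of iterations per reduction of the error by a factor $e$ lies between $(K-1)/2$ and $K/2$. We therefore measure the \emph{gain} of 3PM by
\begin{equation}\label{gain}
G:=\frac{1+\rC}{1-\rC}\Big/\frac{1+\rP}{1-\rP},
\end{equation}
which is asymptotically the ratio of the iteration counts when both methods are slow.

Our contributions are the following.\\

\par\textbf{Exact rate of 3PM.} Let $\chi$ be the least constant with this property: if $a$ is at least as close as $b$ to each affine subspace $U_i$, then $\dist(a,U)\le\chi\dist(b,U)$. We prove that $\rP=(\chi^2-1)/(\chi^2+1)$. The contraction factors never decrease along an orbit, so the worst case persists at every iteration. For general convex sets, we obtain the asymptotic rate $(1-\omega^2)/(1+\omega^2)$. It is sharp, and for small $\omega$ it divides the iteration estimate of \cite{BGB} by about $16$.\\

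\par\textbf{Gain over Cimmino's method.} Let
\[
r:=\sum_{i=1}^m\codim U_i-\codim U
\]
be the \emph{redundancy} of the family. We show that $G=1$ for $m=2$, that $G\le\pi^2/4$ for $r=0$, and that $G=O(\min\{m,r+1\}^2)$ always. These bounds depend neither on the dimension nor on the angles between the subspaces. In particular, a large worst-case gain requires redundant equations.\\

\par\textbf{Extremal examples.} We show that the constant $\pi^2/4$ and the order $\min\{m,r+1\}^2$ are optimal, and that $G>1$ already occurs for three planes in $\R^3$. We also prove that it is NP-hard to estimate $\chi^2$ within any factor below $\pi^2/4$, even when $r=0$.\\

Several of our tools come from elsewhere. The monotonicity of contraction factors parallels a property of the optimum gradient method \cite{Forsythe}, and the comparison of adaptive with fixed coefficients parallels that of worst-case with ideal GMRES \cite{GG,Toh}. Passing from two vectors to their sum and difference is standard in phase retrieval \cite{Edidin}. The bound for $r=0$ uses the averaging behind the little Grothendieck theorem \cite{Pisier}, which Tselishchev \cite{Tsel} applied to the rescaling of frames. For independent hyperplanes, the real form of his argument gives $G\le4$. He notes that Gaussian variables improve the constant and leaves the best constant open. The bound $O(m^2)$ adapts the rounding of Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ}, and the bound in terms of $r$ uses sensitivities in the sense of \cite{LS}.

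Section \ref{sec2} determines the rate of 3PM, Section \ref{sec3} bounds its gain from above, and Section \ref{sec4} constructs the extremal families.

\subsection{Basic definitions and notation}

Norms are Euclidean for vectors and spectral for matrices, unless indicated otherwise. We write $P_C$ for the projection onto a closed convex set $C$, and $A\preceq B$ when $B-A$ is positive semidefinite.

Except in Section \ref{secconvex}, the $U_i$ are proper affine subspaces. After a translation, $0\in U$. Both \eqref{cim} and \eqref{3pm} preserve the component of $x$ in $U$, and on $U^\perp$ they act as the same methods for the subspaces $U_i\cap U^\perp$. This restriction preserves the relevant distances and codimensions. In the proofs we therefore assume that
\[
U=\{0\},\qquad Q_i:=I-P_{U_i}\neq0,\qquad \dist(x,U_i)=\|Q_ix\| .
\]
The map $x\mapsto(Q_1x,\dots,Q_mx)$ is then injective, and its range has codimension $r$ in
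\[
Y:=U_1^\perp\times\dots\times U_m^\perp .
\]
We call the family \emph{independent} if $r=0$.

\section{Exact convergence rate of 3PM}\label{sec2}

\subsection{The comparison constant}

An error bound compares the distance to $U$ with the largest distance to the sets $U_i$. The rate of 3PM depends on a finer quantity, which compares two points set by set.

\begin{definition}\label{defchi}\emph{(Comparison constant)\textbf{.}}
The comparison constant $\chi$ is the least number such that, for all $a,b\in\R^n$,
\begin{equation}\label{chi}
\dist(a,U_i)\le\dist(b,U_i)\ \ \forall\, i
\quad\Longrightarrow\quad \dist(a,U)\le\chi\dist(b,U).
\end{equation}
\end{definition}

With $U=\{0\}$, the pairs satisfying the premise and $\|b\|=1$ form a compact set containing the pairs $(b,b)$, and $b=0$ forces $a=0$. Hence $1\le\chi<\infty$, and some pair satisfying the premise has $\|a\|=\chi$ and $\|b\|=1$.

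The link with 3PM is a symmetry of its polyhedra. For $x\ne0$, put $q(x):=\|T(x)\|/\|x\|$.

\begin{lemma}\label{lemrec}\emph{(Reciprocity of the polyhedra)\textbf{.}}
For all $x,z\in\R^n$,
\begin{equation}\label{rec}
z\in\Omega(x)\iff x\in\Omega(z)\iff\|Q_i(x+z)\|\le\|Q_i(x-z)\|\ \ \forall\, i.
\end{equation}
Moreover, if $x\neq0$ and $0\ne z\in\Omega(x)$, then $\cos\angle(x,z)\le q(x)$, with equality when $z=T(x)$.
\end{lemma}

\begin{proof}
Since $Q_ix\perp P_{U_i}(x)$, we have
\[
\Omega(x)=\{z:\langle Q_ix,z\rangle\le0\ \ \forall\, i\}.
\]
Thus \eqref{rec} follows from $4\langle Q_ix,z\rangle=\|Q_i(x+z)\|^2-\|Q_i(x-z)\|^2$. As $\Omega(x)$ is a closed convex cone, $\langle x-T(x),T(x)\rangle=0$ and $\langle x-T(x),z\rangle\le0$ for $z\in\Omega(x)$. Hence $\langle x,z\rangle\le\|T(x)\|\|z\|$, with equality at $z=T(x)$.
\end{proof}

\subsection{Convergence analysis}

\subsubsection{Exact rate for affine subspaces}

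By reciprocity, each iterate belongs to the polyhedron built at the next one. This turns a single slow step into a slow orbit.

\begin{theorem}\label{thexact}\emph{(Exact rate of 3PM)\textbf{.}}
Let $(x_k)$ be generated by 3PM for affine subspaces, and let $d_k:=\dist(x_k,U)$.
\begin{itemize}
\item[(i)] If $d_2>0$, then all $d_k$ are positive and $d_{k+1}/d_k$ is nondecreasing.
\item[(ii)] We have
\[
\rP=\frac{\chi^2-1}{\chi^2+1},
\]
and for some $x_1\notin U$ the equality $d_{k+1}=\rP\, d_k$ holds for all $k$.
\item[(iii)] If $0<\rho<\rP$, then $d_{k+1}>\rho\, d_k$ for all $k$ whenever $x_1$ lies in a certain nonempty open set.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $T(x)\ne0$, Lemma \ref{lemrec} gives $x\in\Omega(T(x))$, and therefore
\[
q(T(x))\ge\cos\angle(T(x),x)=q(x)>0 .
\]

(ii) Suppose $T(x)\neq0$, and let $u=x/\|x\|$ and $v=T(x)/\|T(x)\|$. Then $v\in\Omega(u)$, so \eqref{rec} and \eqref{chi} yield
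\[
2+2q(x)=\|u+v\|^2\le\chi^2\|u-v\|^2=\chi^2\big(2-2q(x)\big).
\]
This proves the upper bound and settles the case $\chi=1$. If $\chi>1$, take $a,b$ satisfying the premise of \eqref{chi} with $\|a\|=\chi$ and $\|b\|=1$. Set $x=a+b$ and $z=a-b$. Then $z\in\Omega(x)$ by \eqref{rec}, and
\begin{equation}\label{coslow}
q(x)\ge\cos\angle(x,z)\ge\frac{2\langle x,z\rangle}{\|x\|^2+\|z\|^2}
=\frac{\|a\|^2-\|b\|^2}{\|a\|^2+\|b\|^2}=\frac{\chi^2-1}{\chi^2+1}.
\end{equation}
By (i), the orbit of $x$ attains the upper bound at every step.

(iii) Keep $a$ and $b$, and choose $s\in(0,1)$ with $(s^2\chi^2-1)/(s^2\chi^2+1)>\rho$. Choose a unit vector $b'\notin\bigcup_iU_i$ close to $b$. Then $\|Q_i(sa)\|<\|Q_ib'\|$ for all $i$: this holds by continuity if $Q_ib\ne0$, and because $Q_ia=0$ otherwise. For $x'=sa+b'$ and $z'=sa-b'$, we get $\langle Q_ix',z'\rangle<0$ for all $i$ and, as in \eqref{coslow}, $\cos\angle(x',z')>\rho$. These strict inequalities persist when $x'$ is replaced by a nearby point $x_1$. Thus $q(x_1)>\rho$, and (i) applies.
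\end{proof}

In particular, on affine subspaces 3PM either solves \eqref{CFP} in its first step or fails to converge superlinearly.

\subsubsection{Sharp linear convergence for convex sets}\label{secconvex}

Now let the $U_i$ be arbitrary closed convex sets. By \cite[Lemma 2.2 and Theorem 2.6]{BGB}, every 3PM sequence converges to some $\bar x\in U$, and $\|x_k-y\|$ is nonincreasing for each $y\in U$. The error bound of \cite{BGB} requires that, for some $\omega\in(0,1)$,
\begin{equation}\label{EB}\tag{EB}
\omega\dist(x,U)\le\max_i\dist(x,U_i)\quad\text{for all $x$ near $\bar x$}.
\end{equation}
Reciprocity is no longer available. We can still apply \eqref{EB} along the bisector of two consecutive error directions, and this gives the optimal estimate.

\begin{theorem}\label{thEB}\emph{(Sharp rate under an error bound)\textbf{.}}
Let $(x_k)$ be a 3PM sequence that never enters $U$, and assume \eqref{EB} at its limit $\bar x$. Then
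\begin{equation}\label{sharpEB}
\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\frac{1-\omega^2}{1+\omega^2}.
\end{equation}
For every $\omega\in(0,1)$, equality holds for some family of lines satisfying \eqref{EB} and some starting point.
\end{theorem}

\begin{proof}
Assume $\bar x=0$, and denote the left side of \eqref{sharpEB} by $q$. We may suppose $q>0$. Put $t_k=\|x_k\|$ and $p_{ik}=P_{U_i}(x_k)$. Since $\|x_{k+1}\|\le t_k$ and $\|p_{ik}\|\le t_k$, along a subsequence we have
\[
x_k/t_k\to u,\qquad x_{k+1}/t_k\to qv,\qquad p_{ik}/t_k\to p_i,
\]
with $\|u\|=\|v\|=1$. All limits below are taken along this subsequence. Let $w=(u+v)/2$.

For $y\in U$, Fej\'er monotonicity gives $\|x_k-y\|\ge\|y\|$, that is, $2\langle x_k,y\rangle\le t_k^2$. Likewise $2\langle x_{k+1},y\rangle\le t_k^2$. Dividing by $t_k$, we find $\langle u,y\rangle\le0$ and $\langle v,y\rangle\le0$, a known property of Fej\'er sequences \cite{BKW}. Consequently,
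\begin{equation}\label{distw}
\dist(t_kw,U)=t_k\|w\| .
\end{equation}

Next, for $y\in U_i$ we have
\begin{equation}\label{projineq}
\langle x_k-p_{ik},y-p_{ik}\rangle\le0 .
\end{equation}
Dividing by $t_k$ with $y$ fixed gives $\langle u-p_i,y\rangle\le0$ for all $y\in U_i$. Taking $y=p_{ik}$ here and dividing by $t_k$, we get $\langle u-p_i,p_i\rangle\le0$. The reverse inequality follows from \eqref{projineq} with $y=0$, divided by $t_k^2$. Thus $\langle u-p_i,p_i\rangle=0$.

The inclusion $x_{k+1}\in\Omega(x_k)$ gives $\langle u-p_i,qv-p_i\rangle\le0$, hence $\langle u-p_i,v\rangle\le0$. It follows that
\[
\|w-p_i\|^2-\tfrac14\|u-v\|^2=\langle u-p_i,v-p_i\rangle\le0 .
\]
Apply \eqref{EB} at $t_kw$, using \eqref{distw} and $\dist(t_kw,U_i)\le\|t_kw-p_{ik}\|$. In the limit we obtain $\omega\|u+v\|\le\|u-v\|$, which means
\[
\langle u,v\rangle\le\frac{1-\omega^2}{1+\omega^2}.
\]
Finally, $0\in\Omega(x_k)$ implies $\langle x_k-x_{k+1},x_{k+1}\rangle\ge0$, so $q\le\langle u,v\rangle$. This proves \eqref{sharpEB}.

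For sharpness, take an integer $d\ge\omega^2/(1-\omega^2)$ and an orthonormal basis $e_0,\dots,e_{d+1}$ of $\R^{d+2}$. Consider the $2d$ lines spanned by the unit vectors
\[
\sqrt{1-\omega^2}\,e_0\pm\omega e_j,\qquad j=1,\dots,d.
\]
The mean squared length of the projections of $x$ onto these lines is
\[
(1-\omega^2)\langle x,e_0\rangle^2+\frac{\omega^2}{d}\sum_{j=1}^d\langle x,e_j\rangle^2\le(1-\omega^2)\|x\|^2 .
\]
Hence $U=\{0\}$ and \eqref{EB} holds globally. Both $a=e_0/\omega$ and $b=e_{d+1}$ are at distance $1$ from every line, so $\chi\ge1/\omega$. Theorem \ref{thexact}(ii) now gives equality in \eqref{sharpEB}.
\end{proof}

\subsection{Consequences for P-CRM}

We return to affine subspaces. By \cite[Lemma 3.1]{PCRM}, P-CRM maps $x$ to the point of $x+\operatorname{span}\{Q_1x,\dots,Q_mx\}$ nearest to $0$. This is the projection of $x$ onto $\{z:\langle Q_ix,z\rangle=0\ \forall\, i\}$. The proofs of Lemma \ref{lemrec} and Theorem \ref{thexact}(i)--(ii) therefore apply to P-CRM, with equalities in \eqref{rec} and in the premise of \eqref{chi}.

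If $r=0$, this change does not affect the constant. Indeed, for fixed $b$, the vector $(Q_ia)_i$ in \eqref{chi} ranges over a product of balls. The convex function $\|a\|$ is maximized at an extreme point, where $\|Q_ia\|=\|Q_ib\|$ for all $i$. Thus P-CRM and 3PM have the same worst-case rate on independent families, and our results on the gain for such families hold for both methods.

\section{Gain of 3PM over Cimmino's method}\label{sec3}

\subsection{Cimmino's method with optimal weights}

Write $M_\lambda:=\sum_i\lambda_iQ_i$, so that $C_\lambda=I-M_\lambda$, and define
\begin{equation}\label{sdp}
\kappa:=\min\{t:\ I\preceq M_\lambda\preceq tI,\ \lambda\ge0\}.
\end{equation}
This is a semidefinite program of the kind used to scale frames \cite{CC}. It is strictly feasible because $\sum_iQ_i$ is positive definite. Its minimum is attained because feasibility implies $\lambda_i\le t$.

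If $\|I-M_\lambda\|=\rho<1$, then $\kappa\le(1+\rho)/(1-\rho)$. Conversely, multiplying an optimal $\lambda$ by $2/(\kappa+1)$ gives $\|I-M_\lambda\|\le(\kappa-1)/(\kappa+1)$. Together with Theorem \ref{thexact}, this shows that
\[
\rC=\frac{\kappa-1}{\kappa+1},\qquad G=\frac{\kappa}{\chi^2}.
\]
Fix an optimal $\lambda$ in \eqref{sdp} and put $M:=M_\lambda$. Under the premise of \eqref{chi},
\[
\|a\|^2\le\langle Ma,a\rangle\le\langle Mb,b\rangle\le\kappa\|b\|^2,
\]
so $G\ge1$. To bound $G$ from above, we must produce a pair $(a,b)$ with a large ratio $\|a\|/\|b\|$. Duality supplies covariance matrices from which such a pair can be sampled.

\begin{lemma}\label{lemdual}\emph{(Dual certificate)\textbf{.}}
There are positive semidefinite matrices $A,B$ with $\tr A=1$, $\tr B=1/\kappa$ and $MA=A$, such that $\alpha_i:=\sqrt{\tr(Q_iA)}$ and $\beta_i:=\sqrt{\tr(Q_iB)}$ satisfy
\[
\alpha_i\le\beta_i\ \ \forall\, i,\qquad \sum_i\lambda_i\alpha_i^2=\sum_i\lambda_i\beta_i^2=1 .
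\]
\end{lemma}

\begin{proof}
The dual of \eqref{sdp} maximizes $\tr A$ over $A,B\succeq0$ subject to $\tr B=1$ and $\tr(Q_iA)\le\tr(Q_iB)$ for all $i$. By strict feasibility of \eqref{sdp}, the dual has a solution of value $\kappa$. Divide this solution by $\kappa$. Then
\[
1=\tr A\le\tr(MA)=\sum_i\lambda_i\alpha_i^2\le\sum_i\lambda_i\beta_i^2=\tr(MB)\le\kappa\tr B=1 .
\]
Equality holds throughout. Since $M-I\succeq0$ and $\tr((M-I)A)=0$, we get $MA=A$.
\end{proof}

We keep this notation for the rest of the section. We also need two standard Gaussian estimates.

\begin{lemma}\label{lemgauss}\emph{(Length of a Gaussian vector)\textbf{.}}
If $g$ is a centered Gaussian vector with $\E\|g\|^2=\beta^2>0$, then
\[
\E\|g\|\ge\sqrt{2/\pi}\,\beta,\qquad \Prob(\|g\|<s)\le\sqrt e\,s/\beta\quad\forall\, s\ge0 .
\]
\end{lemma}

\begin{proof}
Scale so that $\beta=1$. Write $\|g\|^2=\sum_j\sigma_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables, $\sigma_j\ge0$ and $\sum_j\sigma_j=1$. Concavity of the square root gives $\|g\|\ge\sum_j\sigma_j|\xi_j|$, which proves the first estimate. For $s>0$, Markov's inequality gives
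\[
\Prob(\|g\|<s)\le\sqrt e\;\E\, e^{-\|g\|^2/(2s^2)}
=\sqrt e\prod_j(1+\sigma_j/s^2)^{-1/2}\le\sqrt e\,s .\qedhere
\]
\end{proof}

\subsection{Upper bounds on the gain}

\subsubsection{Two subspaces}

If some $U_i$ equals $U$, then $\kappa=\chi=1$. Every other pair of subspaces is covered by an explicit formula.

\begin{proposition}\label{proptwo}\emph{(No gain for two subspaces)\textbf{.}}
Let $m=2$ with $U_1,U_2\ne U$, and let $c$ be the cosine of their Friedrichs angle. Then $G=1$, and
\[
\rP=\rC=\begin{cases}c,& r=0,\\[2pt] (1+c)/(3-c),& r>0.\end{cases}
\]
\end{proposition}

\begin{proof}
With $U=\{0\}$, the number $c$ is the maximum of $\langle u_1,u_2\rangle$ over unit vectors $u_i\in U_i$, and $r=\dim(U_1+U_2)^\perp$. For a maximizing pair, both $a=u_1+u_2$ and $b=u_1-u_2$ are at distance $\sqrt{1-c^2}$ from each subspace. Hence $\chi^2\ge(1+c)/(1-c)$. If $r>0$, we may instead take $b\perp U_1+U_2$ of length $\sqrt{1-c^2}$, which gives $\chi^2\ge2/(1-c)$.

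The eigenvalues of $P_{U_1}+P_{U_2}$ on $U_1+U_2$ are those of the joint Gram matrix of orthonormal bases of $U_1$ and $U_2$, so they lie in $[1-c,1+c]$. The same is then true of $Q_1+Q_2$ on this space, while $Q_1+Q_2=2I$ on its orthogonal complement. Thus $\kappa\le(1+c)/(1-c)$ if $r=0$, and $\kappa\le2/(1-c)$ if $r>0$. The result follows from $\chi^2\le\kappa$.
\end{proof}

For example, for the first two coordinate axes of $\R^3$, 3PM maps $(1,1,1)$ to $\frac13(1,1,-1)$ and continues with rate $\frac13$. Alternating projections solve this instance with two projections.

\subsubsection{Independent families}

For independent families, the gain stays bounded however many sets there are.

\begin{theorem}\label{thindep}\emph{(Bounded gain without redundancy)\textbf{.}}
If $r=0$, then $G\le\pi^2/4$.
\end{theorem}

\begin{proof}
Let $Ma=a$ and $b\in\R^n$. Since $x\mapsto(Q_ix)_i$ is onto $Y$, there is a point $a'$ with
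\[
Q_ia'=\|Q_ib\|\,\frac{Q_ia}{\|Q_ia\|}\quad\forall\, i,
\]
where the right side is read as $0$ if $Q_ia=0$. By \eqref{chi}, $\|a'\|\le\chi\|b\|$. Therefore
\begin{equation}\label{bilinear}
\sum_i\lambda_i\|Q_ia\|\|Q_ib\|=\langle Ma,a'\rangle=\langle a,a'\rangle\le\chi\|a\|\|b\| .
\end{equation}
Now let $a$ and $b$ be independent centered Gaussian vectors with covariances $A$ and $B$. Then $Ma=a$ almost surely. Taking expectations in \eqref{bilinear} and using Lemmas \ref{lemdual} and \ref{lemgauss}, we obtain
\[
\frac2\pi\le\frac2\pi\sum_i\lambda_i\alpha_i\beta_i\le\chi\sqrt{\tr A\,\tr B}=\frac{\chi}{\sqrt\kappa}.\qedhere
\]
\end{proof}

\subsubsection{Arbitrary families}

When $r>0$, the residuals $Q_ia'$ can no longer be prescribed freely. The obstruction is the $r$-dimensional space of relations
\[
R:=\Big\{v\in Y:\sum_iv_i=0\Big\}.
\]
Its orthogonal complement in $Y$ is the range of $x\mapsto(Q_ix)_i$, since this map is adjoint to summation. The next lemma replaces \eqref{bilinear}.

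\begin{lemma}\label{lemdecomp}\emph{(Decomposition into normal vectors)\textbf{.}}
For all $a,b\in\R^n$,
\[
\inf\Big\{\sum_i\|Q_ib\|\|y_i\|:\ y\in Y,\ \sum_iy_i=a\Big\}\le\chi\|a\|\|b\| .
\]
\end{lemma}

\begin{proof}
The objective is the maximum of $\sum_i\langle z_i,y_i\rangle$ over the compact convex set of $z\in Y$ with $\|z_i\|\le\|Q_ib\|$ for all $i$. The minimax theorem \cite[Corollary 37.3.2]{Rock} lets us take the infimum over $y$ first. That infimum is $-\infty$ unless $z\perp R$, that is, unless $z_i=Q_ia'$ for some $a'$. In that case it equals $\langle a',a\rangle$, and $\|a'\|\le\chi\|b\|$ by \eqref{chi}.
\end{proof}

We next bound the share of a relation that each index can carry.

\begin{lemma}\label{lemsens}\emph{(Sensitivities of the relations)\textbf{.}}
There are $\tau_i\ge0$ with $\sum_i\tau_i\le r$ such that
\[
\beta_i\|v_i\|\le\tau_i\sum_j\beta_j\|v_j\|\quad\text{for all $v\in R$ and all $i$}.
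\]
\end{lemma}

\begin{proof}
Give the space $\{(\beta_iv_i)_i:v\in R\}$ the norm $f\mapsto\sum_i\|f_i\|$. Its dimension $s$ is at most $r$. By Auerbach's lemma, it has a basis $f^1,\dots,f^s$ of unit vectors whose coordinate functionals have norm one. The numbers $\tau_i:=\sum_{\ell=1}^s\|f_i^\ell\|$ have the required properties.
\end{proof}

We can now prove the general bound.

\begin{theorem}\label{thgeneral}\emph{(Gain in terms of size and redundancy)\textbf{.}}
Every family satisfies
\[
G\le\min\big\{19\,m^2,\ 19200\,(r+1)^2\big\}.
\]
\end{theorem}

\begin{proof}
Write $A=\sum_jg_jg_j^T$ with mutually orthogonal vectors $g_j$, and let $a=\sum_j\epsilon_jg_j$ with independent uniform signs $\epsilon_j$. Put $\gamma_i:=\|Q_ia\|$. For every choice of signs,
\[
\|a\|=1,\qquad Ma=a,\qquad \sum_i\lambda_i\gamma_i^2=1 .
\]
Moreover, $\E\gamma_i^2=\alpha_i^2\le\beta_i^2$ and
\[
\E\gamma_i^4=\alpha_i^4+2\sum_{j\ne\ell}\langle Q_ig_j,Q_ig_\ell\rangle^2\le3\beta_i^4 .
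\]
By the Cauchy--Schwarz inequality, $\E\gamma_i\le\beta_i$ and $\E\gamma_i^3\le2\beta_i^3$. In particular, $\gamma_i=0$ whenever $\beta_i=0$. Let $b$ be a centered Gaussian vector with covariance $B$, independent of $a$. By Markov's inequality,
\begin{equation}\label{markov}
\Prob\big(\|b\|^2>3/\kappa\big)\le\tfrac13 .
\end{equation}

\emph{The bound in terms of $m$.} Take $t=2/(5m)$. Conditioning on $a$ and using Lemma \ref{lemgauss}, we get $\Prob(\|Q_ib\|<t\gamma_i)\le\sqrt e\,t$ for every $i$. Since $m\sqrt e\,t<2/3$, some outcome has $\|b\|^2\le3/\kappa$ and $\|Q_i(ta)\|\le\|Q_ib\|$ for all $i$. Then \eqref{chi} gives $t^2\le3\chi^2/\kappa$, so $G\le3/t^2\le19m^2$.

\emph{The bound in terms of $r$.} Now take $t=1/(40(r+1))$. This time $\|Q_ib\|$ may be too small for many indices, and we show that these indices carry little weight. Define
\[
w_i:=\gamma_i+\beta_i,\qquad J:=\{i:\|Q_ib\|<tw_i\}.
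\]
Every $i\in J$ has $\beta_i>0$, so we may set
\[
X_1:=\sum_{i\in J}\lambda_i\gamma_iw_i,\qquad X_2:=\sum_{i\in J}\tau_i\frac{w_i}{\beta_i}.
\]
For $\beta_i>0$, Lemma \ref{lemgauss} gives $\Prob(i\in J\mid a)\le2tw_i/\beta_i$. The moment bounds above give $\E(\gamma_iw_i^2)\le5\beta_i^3$ and $\E w_i^2\le4\beta_i^2$. Hence
\[
\E(X_1+X_2)\le10t\sum_i\lambda_i\beta_i^2+8t\sum_i\tau_i\le10t(r+1)=\tfrac14 .
\]
By Markov's inequality and \eqref{markov}, we can fix an outcome with
\[
X_1+X_2\le\tfrac12,\qquad \|b\|^2\le3/\kappa .
\]

Let $y\in Y$ satisfy $\sum_iy_i=a$, and put $S:=\sum_iw_i\|y_i\|$. Since
\[
\sum_i\gamma_i\|y_i\|\ge\sum_i\langle Q_ia,y_i\rangle=\|a\|^2=1,
\]
we have $S\ge1+\sum_i\beta_i\|y_i\|$. As $Ma=a$, the vectors $v_i:=y_i-\lambda_iQ_ia$ form an element of $R$. The Cauchy--Schwarz inequality gives $\sum_i\lambda_i\beta_i\gamma_i\le1$, so
\[
\sum_i\beta_i\|v_i\|\le\sum_i\beta_i\|y_i\|+1\le S .
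\]
Using $\|y_i\|\le\lambda_i\gamma_i+\|v_i\|$, Lemma \ref{lemsens} and $S\ge1$, we conclude that
\[
\sum_{i\in J}w_i\|y_i\|\le X_1+X_2S\le S/2 .
\]
Therefore
\[
\sum_i\|Q_ib\|\|y_i\|\ge t\sum_{i\notin J}w_i\|y_i\|\ge\frac{tS}2\ge\frac t2 .
\]
This holds for every such $y$, so Lemma \ref{lemdecomp} yields $t/2\le\chi\sqrt{3/\kappa}$. Thus $G\le12/t^2=19200(r+1)^2$.
\end{proof}

\section{Extremal examples}\label{sec4}

We now show that Theorem \ref{thindep} is sharp and that Theorem \ref{thgeneral} is sharp up to an absolute constant. In both constructions the rates of the two methods tend to $1$, so $G$ is asymptotically the ratio of their worst-case iteration counts.

\subsection{Redundant planes in three dimensions}

In the first construction, all normals are almost horizontal, so fixed weights correct the vertical error slowly. However, any three consecutive normals have a combination that is exactly vertical.

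\begin{proposition}\label{propplanes}\emph{(Quadratic gain)\textbf{.}}
Let $m\ge3$ be odd, $h=\pi/m$ and $\eta>0$. Let $U_j\subset\R^3$, $j=1,\dots,m$, be the plane through $0$ with normal
\[
n_j=\big(\cos jh,\ \sin jh,\ (-1)^j\eta\big).
\]
Then $r=m-3$ and
\[
\liminf_{\eta\to0}G\ge\frac{(1+\cos h)^2}{2\sin^2(3h/2)}\ge\frac{m^2}{2\pi^2}.
\]
For $m=3$, the middle expression equals $9/8$.
\end{proposition}

\begin{proof}
Define $n_j$ by the same formula for all integers $j$. Since $m$ is odd, $n_{j+m}=-n_j$, so no new planes arise. We have
\begin{equation}\label{three}
n_{j-1}+n_{j+1}-2(\cos h)\,n_j=(-1)^{j+1}\,2\eta(1+\cos h)\,(0,0,1).
\end{equation}
In particular, the normals span $\R^3$, so $U=\{0\}$ and $r=m-3$.

Let $(a,b)$ satisfy the premise of \eqref{chi} with $\|b\|=1$. For some angle $\phi$ depending on $b$,
\begin{equation}\label{sinbound}
|\langle n_j,a\rangle|\le|\langle n_j,b\rangle|\le|\sin(jh-\phi)|+\eta\quad\forall\, j.
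\end{equation}
Choose $j$ with $\psi:=|jh-\phi|\le h/2$. Since $3h/2\le\pi/2$,
\[
\sin(h-\psi)+\sin(h+\psi)+2\cos h\sin\psi=2\sin(h+\psi)\le2\sin(3h/2).
\]
Combining this with \eqref{three} and \eqref{sinbound}, we find
\[
\eta|a_3|\le\sigma+\eta,\qquad \sigma:=\frac{\sin(3h/2)}{1+\cos h}\le h .
\]
Then \eqref{sinbound} with $j=0,1$ shows that $a_1$ and $a_2$ remain bounded as $\eta\to0$. Hence $\chi\le\sigma/\eta+O(1)$.

On the other hand, $M=\sum_j\mu_jn_jn_j^T$ for some $\mu_j\ge0$. From $I\preceq M\preceq\kappa I$ we get
\[
1\le M_{33}=\eta^2\sum_j\mu_j=\eta^2(M_{11}+M_{22})\le2\eta^2\kappa .
\]
Thus $\liminf_{\eta\to0}\kappa/\chi^2\ge1/(2\sigma^2)\ge1/(2h^2)$.
\end{proof}

\begin{corollary}\label{cororder}\emph{(Order of the largest gain)\textbf{.}}
Let $G(m,r)$ be the supremum of the gain over all dimensions and all families of at most $m$ affine subspaces with redundancy at most $r$. Then
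\[
\tfrac1{36}\min\{m,r+1\}^2\le G(m,r)\le19200\,\min\{m,r+1\}^2 .
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thgeneral}. Put $s=\min\{m,r+1\}$. If $s\le6$, the lower bound follows from $G\ge1$. Otherwise, apply Proposition \ref{propplanes} with the largest odd $\ell\le s$. Then $\ell\ge6s/7$, so $\ell^2/(2\pi^2)\ge s^2/36$.
\end{proof}

\subsection{Independent hyperplanes}

The second construction encodes an operator norm in the rate of 3PM. For $F\in\R^{p\times d}$ with rows $f_1,\dots,f_p$, define
\[
\nu(F):=\max_{\|u\|=1}\sum_{i=1}^p|\langle f_i,u\rangle| .
\]
Suppose that $F$ has rank $d$, and put $m=2p^2$. Define $V,W\in\R^{m\times d}$ with rows indexed by triples $(i,j,\epsilon)\in\{1,\dots,p\}^2\times\{\pm1\}$. This row equals $f_i$ in $V$ and $\epsilon f_j$ in $W$. Both matrices have rank $d$, and $W^TV=0$.

Let the columns of $Z$ form a basis of the orthogonal complement of the ranges of $V$ and $W$. For $t\ge1$, define
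\[
N_t:=\big[\,tV\ \ \ t^{-1}W(W^TW)^{-1}\ \ \ Z\,\big],
\qquad\text{so that}\quad
N_t^{-1}=\begin{bmatrix}t^{-1}(V^TV)^{-1}V^T\\ tW^T\\ (Z^TZ)^{-1}Z^T\end{bmatrix}.
\]
The rows of $N_t$ are the normals of $m$ independent hyperplanes through $0$ in $\R^m$. Denote their constants by $\chi_t$ and $\kappa_t$.

\begin{lemma}\label{lemencode}\emph{(Constants of the encoded family)\textbf{.}}
For all $t\ge1$,
\[
\big|\chi_t-2t^2\nu(F)^2\big|\le8t\,\|N_1\|\|N_1^{-1}\|,\qquad
\sqrt{\kappa_t}\ge\frac{2t^2}{d}\Big(\sum_i\|f_i\|\Big)^2 .
\]
\end{lemma}

\begin{proof}
The premise of \eqref{chi} says that $N_ta=DN_tb$ for some diagonal $D$ with entries in $[-1,1]$. Hence $\chi_t=\max_D\|N_t^{-1}DN_t\|$. In the $3\times3$ block form of $N_t^{-1}DN_t$, block $(2,1)$ is $t^2W^TDV$. Each of the other eight blocks is the corresponding block of $N_1^{-1}DN_1$ multiplied by a positive number at most $t$. The first estimate follows, because
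\[
\max_D\|W^TDV\|=\max_{\|u\|=\|v\|=1}\sum_{i,j,\epsilon}|\langle f_i,u\rangle||\langle f_j,v\rangle|=2\nu(F)^2 .
\]

For the second estimate, write $M=N_t^T\Lambda N_t$ with $\Lambda$ diagonal. Its diagonal is positive since $M\succeq I$. Block $(1,1)$ of $M\preceq\kappa_tI$ and block $(2,2)$ of $M^{-1}\preceq I$ give
\[
t^2\tr(V^T\Lambda V)\le\kappa_td,\qquad t^2\tr(W^T\Lambda^{-1}W)\le d .
\]
By the Cauchy--Schwarz inequality, $d\sqrt{\kappa_t}\ge t^2\sum_{i,j,\epsilon}\|f_i\|\|f_j\|$.
\end{proof}

We apply the lemma to the Gaussian example that is extremal for the little Grothendieck theorem.

\begin{theorem}\label{thsharp}\emph{(Optimality of $\pi^2/4$)\textbf{.}}
The supremum of $G$ over all independent families equals $\pi^2/4$. It is already approached by families of hyperplanes.
\end{theorem}

\begin{proof}
By Lemma \ref{lemencode},
\[
\liminf_{t\to\infty}\frac{\kappa_t}{\chi_t^2}\ge\left(\frac{\sum_i\|f_i\|}{\sqrt d\,\nu(F)}\right)^4 .
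\]
Let the $f_i$ be independent copies of a standard Gaussian vector $g\in\R^d$, so that $F$ has rank $d$ almost surely for $p\ge d$. By the law of large numbers, almost surely as $p\to\infty$,
\[
\frac1p\sum_i\|f_i\|\to\E\|g\|,\qquad \frac1p\sum_i|\langle f_i,u\rangle|\to\sqrt{2/\pi}\,\|u\|
\]
for every rational $u$. The functions in the second limit have uniformly bounded Lipschitz constants, by the first limit. They therefore converge uniformly on the unit sphere, and $\nu(F)/p\to\sqrt{2/\pi}$.

The supremum of $G$ is thus at least $(\pi^2/4)(\E\|g\|/\sqrt d)^4$, which tends to $\pi^2/4$ as $d\to\infty$. Theorem \ref{thindep} gives the reverse inequality.
\end{proof}

Theorem \ref{thindep} also says that the semidefinite program \eqref{sdp} estimates the condition number of 3PM within a factor $\pi^2/4$. To see that no efficient estimate does better, we use a theorem of Bri\"et, Regev and Saket \cite[Theorem 1.3]{BRS}: it is NP-hard to approximate $\nu(F)$ within any constant factor smaller than $\sqrt{\pi/2}$.

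\begin{theorem}\label{thhard}\emph{(Hardness of estimating the rate of 3PM)\textbf{.}}
Fix $1\le c<\pi^2/4$. Given independent hyperplanes with rational normals, it is NP-hard to compute a number in $[\chi^2,c\chi^2]$, where $\chi^2=(1+\rP)/(1-\rP)$.
\end{theorem}

\begin{proof}
Let $F\neq0$ be rational and fix a small rational $\delta>0$. Note that $\nu(F)\ge L:=\max_{i,j}|F_{ij}|$. Appending the rows of $(\delta L/d)I$ gives $F$ rank $d$ and multiplies $\nu(F)$ by a number in $[1,1+\delta]$. We may therefore assume that $F$ has rank $d$.

Rational matrices $N_1$ and $N_1^{-1}$ can be computed in polynomial time. So can an integer $t\ge4\|N_1\|\|N_1^{-1}\|/(\delta L^2)$ of polynomial bit length. By Lemma \ref{lemencode},
\[
1-\delta\le\frac{\chi_t}{2t^2\nu(F)^2}\le1+\delta .
\]
A number in $[\chi_t^2,c\chi_t^2]$ thus determines $\nu(F)$ within the factor $c^{1/4}\sqrt{(1+\delta)/(1-\delta)}$. For small $\delta$, this remains below $\sqrt{\pi/2}$ even after the loss of $1+\delta$ in the first step.
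\end{proof}

\section{Concluding Remarks}

On affine subspaces, the worst-case rate of 3PM is determined by the comparison constant $\chi$, and the largest gain over Cimmino's method is governed by redundancy. For independent equations, the polyhedral step performs, without any tuning, within the sharp factor $\pi^2/4$ of the best fixed weights. For redundant equations, it can outperform all fixed weights by a factor of order $\min\{m,r+1\}^2$, and by no more. For general convex sets, Theorem \ref{thEB} gives the best possible rate in terms of the error bound constant.

These results count iterations and do not charge for the quadratic program. They concern the worst starting point, although Theorem \ref{thexact}(iii) shows that nearly the same rate occurs on an open set. We have not determined the exact value of $G(m,r)$ for given $m\ge3$, and the constants in Corollary \ref{cororder} are not optimized.

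\end{document}
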